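# Least Absolute Deviation Estimation in Functional Coefficient Partially Linear Models: Oracle Normality in One Pass and the Memory It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the functions in the median regression model $Y=a_0(X)+\mathbf a(U)'\mathbf Z+\varepsilon$ at points specified in advance. The design density on a cube, the conditional second moments of $(1,\mathbf Z)$, and the error density near zero are assumed continuous and nondegenerate. The regressor $\mathbf Z$ is uniformly square integrable and conditionally independent of the error. For scalar $X,U$ and twice continuously differentiable functions, we obtain normal limits at rate $n^{-2/5}$ with the variance of the optimally weighted oracle $L_1$ fit. The estimators read the data once and store $O(\log^2n)$ bits. For $d$-dimensional $X$ and a Lipschitz error density, the worst-case memory needed to estimate $\mathbf a(u_0)$ at rate $n^{-\gamma}$ in one pass is $n^{\gamma(4+d)/2-1}$, up to logarithms, whenever $2/(4+d)<\gamma<2/(2+d)$ and $\gamma\le2/5$.

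## 1. Introduction

The functional coefficient partially linear regression model of Wong et al. [1] is

$$Y=a_0(X)+\sum_{j=1}^p a_j(U)Z_j+\varepsilon. \tag{1.1}$$

We take $X\in[0,1]^d$ and $U\in[0,1]$, and write $\mathbf Z=(Z_1,\dots,Z_p)'$ and $\mathbf a=(a_1,\dots,a_p)'$. The error has conditional median zero.

Feng, Zuo and Liu [2] combined local linear least absolute deviation (LAD) fits with marginal integration [3]. Their Theorem 3.3 states normal limits for $d=1$ and bandwidth $h\sim n^{-1/6}$. At that bandwidth the bias has order $n^{-1/3}$, whereas the optimal rate is $n^{-2/5}$. Their Remark 3.7 proposes an extension to $d>1$.

Univariate rates and normal limits are known for additive and varying coefficient quantile models, through two-stage estimation [4], marginal integration [5] and backfitting [6, 7]. These results typically use bounded regressors and Lipschitz or differentiable densities. For least squares, Wahl [8] showed that the oracle rate survives a considerably rougher nuisance component. All of these procedures work with the stored sample.

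Online procedures [9–11] replace the sample by a grid or a basis expansion whose size is a power of $n$. Polynomial memory is unavoidable if an entire curve must be reported [12, 13]. The theorem of [2], however, concerns single values. If $a_0$ is known, estimating $\mathbf a(u_0)$ is a local problem with finitely many parameters. This raises the question of how much of an unknown $a_0$ must be remembered.

We prove three results, under the assumptions in Section 2.

* In the setting $d=1$ of [2], normality holds at the optimal rate and with the optimally weighted oracle variance, for estimators that use one pass and $O(\log^2n)$ bits. The densities need only be continuous, $\mathbf Z$ need only be uniformly square integrable, and $\varepsilon$ needs no moments.
* If $a_0$ has smoothness $s$ and $B\le n^{2s/d}$, every one-pass estimator of $\mathbf a(u_0)$ with $B$ bits has worst-case error at least $(nB)^{-s/(2s+d)}$, up to logarithms. This holds even for Gaussian errors and constant coefficients.
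* For Lipschitz error densities, this bound is attained up to logarithms at polynomial rates that are slower than $n^{-s/(s+d)}$ and no faster than the oracle rate.

We know of no earlier oracle limit theorem for these models with subpolynomial memory, and no earlier memory lower bound of this kind.

Several ingredients come from other subjects. The recursion adapts multilevel Monte Carlo [14, 15] and multilevel Picard iteration [16]. Here it must handle a discontinuous score and a design that cannot be sampled at will. Optimal weighting in marginal integration goes back to Fan, Härdle and Mammen [17]. The lower bound perturbs the design and the regression together, as in Robins et al. [18]. It also uses Fisher information bounds for quantized data [19] and the common randomness device of Hadar et al. [20]. Related memory bounds for distribution testing appear in [21].

Section 2 constructs the estimators, and Section 3 states their properties and the lower bound. Section 4 specializes to twice differentiable functions. The proofs are in Section 5.

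## 2. One-Pass Least Absolute Deviation Estimate

Put $W=(X,U)$, $\mathcal S=[0,1]^{d+1}$, $\mathbf V=(1,\mathbf Z')'$ and $\theta(x,u)=(a_0(x),\mathbf a(u)')'$. The observations $O_i=(Y_i,W_i,\mathbf Z_i)$, $i\le n$, are i.i.d. Interior points $x_0,u_0$ are fixed in advance. We write $|\cdot|$ for both Euclidean norm and volume.

A *one-pass estimator with $B$ bits* starts from a fixed state $M_0$ and forms
$$M_i=\psi_i(M_{i-1},O_i,\omega_i)\in\{0,1\}^B,\qquad i=1,\dots,n.$$
It reports a function of $(M_n,\omega_{n+1})$. The maps are measurable and may depend on $n$. The $\omega_i$ are independent random seeds, independent of the data.

### Assumptions

1. $W$ has a continuous, strictly positive density $f$ on $\mathcal S$.
2. $\Omega(w)=E(\mathbf V\mathbf V'\mid W=w)$ is continuous and positive definite on $\mathcal S$, and $\sup_wE(|\mathbf V|^2 1\{|\mathbf V|>y\}\mid W=w)\to0$ as $y\to\infty$.
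3. Given $W$, the error is independent of $\mathbf Z$. Its conditional distribution function satisfies $G(0\mid w)=1/2$. For some $y_0>0$, it has a jointly continuous, strictly positive derivative $g(y\mid w)$ on $[-y_0,y_0]\times\mathcal S$.
4. $a_0$ is Hölder smooth of known order $s>0$, and $a_1,\dots,a_p$ are Hölder smooth of known order $\beta\ge2$. An integer order $k$ means that the derivatives of order $k-1$ are Lipschitz.
5. The kernels $K_0$ on $[-1,1]^d$ and $K$ on $[-1,1]$ are bounded and integrate to one. Their moments of positive degree below $s$ and $\beta$, respectively, vanish.

The next condition is used only where it is named.

6. $g(y\mid w)$ is Lipschitz in $y\in[-y_0,y_0]$, uniformly in $w$.

A family of laws is *uniform* if the bounds, the moduli of continuity and the convergence in Assumption 2 can be chosen in common. All $O$ and $o$ statements below hold uniformly over such a family. We use the notation

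$$t=d/s,\qquad \tau=1/\beta,\qquad t_+=\max(t,\tau),\qquad t_-=\min(t,\tau)\le\tfrac12,$$
$$H(w)=2f(w)g(0\mid w)\Omega(w),\qquad \mathcal I(w)=4f(w)g^2(0\mid w)\Omega(w).$$

The matrices $\Pi_0=(1,\mathbf 0')$ and $\Pi_1=(\mathbf 0,I_p)$ select the two blocks of $\theta$.

### 2.1. A Coarse Local LAD Fit

Let $\sigma_0=1/\log\log n$, $T=\log(1/\sigma_0)$, $n_0=\lfloor\sqrt n\rfloor$ and $\mathbf V^*=\mathbf V1\{|\mathbf V|\le T\}$. Divide $\mathcal S$ into equal cubes $P$ with side of order $\sigma_0^{5/\min(s,1)}$. Take a grid of mesh $\sigma_0^5$ in $[-1/\sigma_0,1/\sigma_0]^{p+1}$.

For every cube $P$ and grid point $v$, average over $i\le n_0$ the products of $|P|^{-1}1_P(W_i)$ with

$$|Y_i-v'\mathbf V_i^*|-|Y_i|,\qquad \sigma_0^{-1}\mathbf V_i^*\mathbf V_i^{*\prime}1\{|Y_i-v'\mathbf V_i|\le\sigma_0\},\qquad \mathbf V_i^*\mathbf V_i^{*\prime}. \tag{2.1}$$

On $P$, let $\bar\theta$ be a grid point minimizing the first average. Let $\widehat H$ be the second average at that point, and let $\widehat\Sigma$ be the third. Put $\widehat{\mathcal I}=\widehat H\widehat\Sigma^{-1}\widehat H$. This pilot stage uses $\sigma_0^{-O(1)}=o(\log n)$ running sums.

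### 2.2. Recursive Correction

A *batch of size $N$* consists of the next $N'$ observations, where $N'$ is an independent Poisson variable with mean $N$. Given a batch, a set $F\subset\mathcal S$, a matrix function $\Phi$ and a trial function $\vartheta:F\to\mathbb R^{p+1}$, define

$$\mathsf S(\Phi,F,\vartheta)=\int_F\Phi\vartheta\,dw+\frac1N\sum_i1_F(W_i)\Phi(W_i)\widehat H(W_i)^{-1}\mathbf V_i^*\operatorname{sgn}\{Y_i-\vartheta(W_i)'\mathbf V_i\}. \tag{2.2}$$

This is an integrated Newton step for the LAD criterion. A step from $\bar\theta$ leaves too much bias, and a sufficiently accurate trial function is too large to store. We therefore compute accurate trial functions on randomly chosen small boxes and discard each after use.

Fix $\bar\nu\in[1,2)$ and let $\nu\in[1,\bar\nu]$, where $\nu$ may depend on $n$. Put $\eta=(2-\bar\nu)/4$. Choose $q$, the reciprocal of an integer, so that

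$$4\sum_{j\ge1}j^2q^{jt_-}\le\tfrac12. \tag{2.3}$$

Set
$$\sigma_k=\sigma_0q^k,\qquad\delta_k=\sigma_k^\nu,\qquad n_{k,l}=(\sigma_l/\sigma_k)^2\min(l,k-l)^2.$$
At level $k$, the numbers $\sigma_k$ and $\delta_k$ will control the error and the bias.

The level-$k$ *$X$-cells* are the dyadic cubes with side in $(\delta_k^{1/s}/2,\delta_k^{1/s}]$. The *$U$-cells* are the dyadic intervals with length in $(\delta_k^{1/\beta}/2,\delta_k^{1/\beta}]$. Their volumes have orders $\delta_k^t$ and $\delta_k^\tau$.

A *box* is the product of an $X$-cell and a $U$-cell of the same level. A *strip* is the product of one cell with the whole range of the other variable. A *level-$k$ weight* is a pair $(\Phi,R)$, where $R$ is a level-$k$ strip or $\mathcal S$, and $|\Phi|\le C1_R/|R|$.

The following three routines call one another. Every call uses new batches and new random choices.

**Field$_l(Q)$**, for a level-$l$ box $Q=A\times A'$. If $l=0$, return $\vartheta_0=\tilde\vartheta_0=\bar\theta$. Otherwise run Fit$_l(A)$ and Fit$_l(A')$, and stack the resulting polynomials to form $\tilde\vartheta_l$. Return $\vartheta_l$, where $\vartheta_l(w)$ is the projection of $\tilde\vartheta_l(w)$ onto the ball of radius $T^{-2}$ about $\bar\theta(w)$.

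**Corr$_k(\Phi,R)$**, for a level-$k$ weight. For each $l=1,\dots,k-1$, repeat these steps $n_{k,l}$ times.

* Draw a level-$l$ box $Q$ with probability $|Q\cap R|/|R|$, and put $F=Q\cap R$.
* Obtain $\vartheta_l$ from Field$_l(Q)$. Obtain $\vartheta_{l-1}$ from Field$_{l-1}$ on the box containing $Q$.
* From one batch of size $\sigma_l^{-1-\eta}/|F|$, compute
$$D_l=\frac{|R|}{|F|}\{\mathsf S(\Phi,F,\vartheta_l)-\mathsf S(\Phi,F,\vartheta_{l-1})\}. \tag{2.4}$$

Average the copies of $D_l$, and return the sum of these averages over $l$.

**Fit$_k(A)$**, for a level-$k$ cell with strip $R$. Let $j=0$ for an $X$-cell and $j=1$ for a $U$-cell. Let $\mathbf p_A$ be a rescaled fixed basis of the polynomials of degree below $s$ or $\beta$, respectively, orthonormal under the uniform law on $A$. Put $\Phi=|R|^{-1}1_R\,\mathbf p_A\otimes\Pi_j$. Return the polynomial with coefficients
$$\mathsf S(\Phi,R,\bar\theta)+\mathrm{Corr}_k(\Phi,R), \tag{2.5}$$
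where the first term uses a batch of size $\sigma_k^{-2}/|R|$.

### 2.3. Integration and Selection of Bandwidth

We use two tunings. In each, $\delta$ is the target accuracy and $m$ is a number of parallel copies.

**Tuning I.** Take $\delta=\sigma=n^{-1/(2+t_+)}$, $\nu=\bar\nu=1$ and $m=1$.

**Tuning II** (for $\mathbf a$, when $t>\tau$). Fix $\gamma$ with
$$\frac1{2+t}<\gamma<\frac1{1+t},\qquad\gamma\le\frac1{2+\tau}. \tag{2.6}$$
Take $\delta=n^{-\gamma}$, $\sigma^2=n^{\gamma t-1}\log n$, $\nu=\log\delta/\log\sigma$ and $m=\lceil\sigma^2/\delta^2\rceil$. Since $\nu\to2\gamma/(1-\gamma t)\in(1,2)$, a suitable $\bar\nu<2$ exists.

Let $k^*$ be the largest $k$ with $\sigma_k\ge C_*\sigma$. The constant $C_*\ge1$ is chosen in Lemma 5.3. Thus $\sigma_{k^*}\asymp\sigma$ and $\delta_{k^*}\asymp\delta$.

The bandwidths $h$ and $h_0$ are any fixed positive multiples of $\delta^{1/\beta}$ and $\delta^{1/s}$. Write $K_h(u)=h^{-1}K((u-u_0)/h)$ and $K_{0,h_0}(x)=h_0^{-d}K_0((x-x_0)/h_0)$. Define

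$$\widehat C(x)=\Big\{\int\Pi_1\widehat{\mathcal I}(z,u_0)\Pi_1'\,dz\Big\}^{-1}\Pi_1\widehat{\mathcal I}(x,u_0),\qquad
\Phi^*(x,u)=K_h(u)\widehat C(x)-\widehat C(x)\Pi_0'\Pi_0. \tag{2.7}$$

The second term cancels $a_0$, and $\int\widehat C\Pi_1'\,dx=I_p$. Hence
$$\int\Phi^*\theta\,dw=\int K_h\mathbf a\,du. \tag{2.8}$$

Split the first term of $\Phi^*$ among the boundedly many level-$k^*$ $U$-strips that meet its support, and take $R=\mathcal S$ for the second term. Let $\mathsf C$ be the sum of Corr$_{k^*}$ over these pieces. The estimator is

$$\widehat{\mathbf a}(u_0)=\mathsf S(\Phi^*,\mathcal S,\bar\theta)+\frac1m\sum_{j=1}^m\mathsf C_j, \tag{2.9}$$

where the $\mathsf C_j$ are copies of $\mathsf C$. The first term uses all observations after the pilot stage, with $N=n-n_0$. It is accumulated while the corrections run on the same observations. The estimator $\widehat a_0(x_0)$ is defined by exchanging $(x,\Pi_0)$ with $(u,\Pi_1)$ and using $K_{0,h_0}$.

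The $m$ copies advance together. At any batch, each copy needs only the observations in its own set, and these sets are equal or disjoint. If the largest group of copies with a common set has $\ell$ members, read $\ell$ batches and give the $j$th batch to the $j$th member of each group.

Finally, every summand is rounded to a multiple of $n^{-C}$, for a large constant $C$. The output is zero if a required inverse does not exist, a stored number exceeds $n^C$, or the data run out.

## 3. Asymptotic Theory

Define
$$\Gamma=4\int f(x,u_0)g^2(0\mid x,u_0)E(\mathbf Z\mathbf Z'\mid X=x,U=u_0)\,dx,\qquad
\Gamma_0=4\int f(x_0,u)g^2(0\mid x_0,u)\,du.$$
We first give linear representations, from which the limit laws follow.

**Theorem 3.1.** *Suppose Assumptions 1–5 hold. Use Tuning I, or use Tuning II and assume also Assumption 6. Then (2.9) is a one-pass estimator with $O(m\log^2n)$ bits, and*
$$\widehat{\mathbf a}(u_0)-\int K_h\mathbf a=\frac2n\Gamma^{-1}\sum_{i=1}^nK_h(U_i)g(0\mid W_i)\mathbf Z_i\operatorname{sgn}\varepsilon_i+o_p(\delta). \tag{3.1}$$
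*Under Tuning I, $\widehat a_0(x_0)$ satisfies the same memory bound, and*
$$\widehat a_0(x_0)-\int K_{0,h_0}a_0=\frac2{n\Gamma_0}\sum_{i=1}^nK_{0,h_0}(X_i)g(0\mid W_i)\operatorname{sgn}\varepsilon_i+o_p(\delta). \tag{3.2}$$

**Theorem 3.2.** *Suppose Assumptions 1–5 hold and use Tuning I. Both estimators use $O(\log^2n)$ bits and have error $O_p(n^{-1/(2+t_+)})$. If $t\le\tau$, then $h\asymp n^{-1/(2\beta+1)}$ and*
$$\sqrt{nh}\Big\{\widehat{\mathbf a}(u_0)-\int K_h\mathbf a\Big\}\xrightarrow{d}N_p\Big(\mathbf 0,\ \Gamma^{-1}\int K^2\Big). \tag{3.3}$$
*If $t\ge\tau$, then $h_0\asymp n^{-1/(2s+d)}$ and*
$$\sqrt{nh_0^d}\Big\{\widehat a_0(x_0)-\int K_{0,h_0}a_0\Big\}\xrightarrow{d}N\Big(0,\ \Gamma_0^{-1}\int K_0^2\Big). \tag{3.4}$$
*If $t=\tau$, the convergence is joint and the limits are independent.*

*Remark 3.3.* The leading term of (3.1) is that of a local LAD fit which knows $a_0$ and uses the weights $g(0\mid W_i)$. These are the optimal weights for median regression [22]. The same interpretation applies to (3.2).

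The variances differ from those printed in [2, (3.10)], which do not involve $g$. Those formulas cannot hold as printed: doubling $Y$ doubles the estimators and so must multiply their limiting variances by four.

*Remark 3.4.* Our estimators differ from those of [2]. We impose continuity and nondegeneracy on the whole cube, because integration uses the whole range of the other variable, while [2] states local conditions. Uniform square integrability replaces the condition $\max_i|\mathbf Z_i|=o_p(n^{1/3})$ of [2], and we need no mean or variance for the error.

When $t>\tau$, more memory gives a faster rate for $\mathbf a$.

**Theorem 3.5.** *Suppose Assumptions 1–6 hold, $t>\tau$, and $\gamma$ satisfies (2.6). Under Tuning II, $\widehat{\mathbf a}(u_0)$ has error $O_p(n^{-\gamma})$ and uses*
$$O\big(n^{\gamma(2+t)-1}\log^3n\big)$$
*bits. If $t<1+\tau$, the choice $\gamma=1/(2+\tau)$ is allowed and gives (3.3).*

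For the converse, let $\mathcal P_0$ be the following family of laws.

* $W$ is uniform, and $\mathbf Z\mid W\sim N_p((\pi(X),0,\dots,0)',I_p)$.
* $|\pi|\le1$ and $|\pi(x)-\pi(x')|\le1/\log(e+|x-x'|^{-1})$.
* $\varepsilon\sim N(0,v)$ is independent of the covariates, with $1/2\le v\le1$.
* $a_0$ has $s$-Hölder norm at most one, and $\mathbf a$ is constant with $|\mathbf a|\le1$.

This is a uniform family satisfying Assumptions 1–4 and 6, so the preceding theorems apply to it.

**Theorem 3.6.** *Let $1\le B=B_n\le n^{2/t}$. Every sequence of one-pass estimators $\tilde a_1$ with $B$ bits satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_0}\Pr\Big\{|\tilde a_1-a_1(u_0)|\ge\frac{(nB)^{-1/(2+t)}}{\log^6n}\Big\}\ge\frac12. \tag{3.5}$$
*Consequently, for $0<\gamma\le1/t$, error $O_p(n^{-\gamma})$ uniformly over $\mathcal P_0$ requires*
$$B\ge c\,n^{\gamma(2+t)-1}(\log n)^{-6(2+t)} \tag{3.6}$$
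*for some $c>0$ and all large $n$.*

*Remark 3.7.* Over uniform families containing $\mathcal P_0$, the oracle rate $n^{-\beta/(2\beta+1)}$ for $\mathbf a(u_0)$ is therefore attainable in one pass with polylogarithmic memory **if and only if** $d/s\le1/\beta$. When $d/s>1/\beta$, the rate in Theorem 3.2 is optimal for such memory up to logarithms. The memory in Theorem 3.5 is optimal up to logarithms throughout (2.6). We do not prove a matching upper bound for $\gamma\ge1/(1+t)$.

## 4. Application to Twice Differentiable Functions

Suppose all functions are twice continuously differentiable, as in [2], and take $s=\beta=2$.

For $d=1$, let $K_0=K$, $h_0=h\asymp n^{-1/5}$ and $\mu_2=\int y^2K(y)\,dy$. Taylor's formula and Theorem 3.2 give
$$\sqrt{nh}\begin{pmatrix}\widehat a_0(x_0)-a_0(x_0)-\frac12h^2\mu_2a_0''(x_0)\\[2pt] \widehat{\mathbf a}(u_0)-\mathbf a(u_0)-\frac12h^2\mu_2\mathbf a''(u_0)\end{pmatrix}
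\xrightarrow{d}N\left(\mathbf 0,\ \int K^2\begin{pmatrix}\Gamma_0^{-1}&0\\0&\Gamma^{-1}\end{pmatrix}\right).$$
This uses $O(\log^2n)$ bits and does not require Assumption 6.

For $d\ge2$, the intercept keeps its oracle limit (3.4) with $O(\log^2n)$ bits. The coefficients behave differently. The table gives their worst-case memory requirement, with Assumption 6 in force for $d\ge2$.

| Dimension | Rate for $\mathbf a(u_0)$ | Bits |
|---|---|---|
| $d=1$ | $n^{-2/5}$, with limit (3.3) | $O(\log^2n)$ suffice |
| $d=2$ | $n^{-2/5}$, with limit (3.3) | $n^{1/5}$, sharp up to logarithms |
| $d\ge3$ | $n^{-\gamma}$, $\frac2{4+d}<\gamma<\frac2{2+d}$ | $n^{\gamma(4+d)/2-1}$, sharp up to logarithms |

These statements are asymptotic. The tuning was chosen for the proofs, and we make no claim about performance in small samples.

## 5. Proofs of the Main Results

We begin with three lemmas. Holding the pilot fixed, define the population Newton map
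$$\mathcal N(w,v)=v+\widehat H(w)^{-1}f(w)E\{\mathbf V^*\operatorname{sgn}(Y-v'\mathbf V)\mid W=w\}.$$
For a fixed trial function, (2.2) has mean $\int_F\Phi(w)\mathcal N(w,\vartheta(w))\,dw$. A batch average $N^{-1}\sum_i\zeta(O_i)$ has variance $N^{-1}E|\zeta(O)|^2$. The variance of a vector means the trace of its covariance matrix.

**Lemma 5.1.** *There are constants $\epsilon_n\to0$ and an event, determined by the first $n_0$ observations and with probability tending to one, on which*
$$\|\bar\theta-\theta\|_\infty\le\sigma_0^2,\qquad\|\widehat H-H\|_\infty+\|\widehat{\mathcal I}-\mathcal I\|_\infty\le\epsilon_n. \tag{5.1}$$
*On this event, whenever $|v-\theta(w)|\le2T^{-2}$,*
$$\mathcal N(w,v)-\theta(w)=L(w)\{v-\theta(w)\}+r(w,v), \tag{5.2}$$
*where $|L(w)|\le\epsilon_n$ and $|r(w,v)|\le\epsilon_n|v-\theta(w)|$. Under Assumption 6, also $|r(w,v)|\le CT|v-\theta(w)|^2$.*

*Proof.* Both the number of averages in (2.1) and the size of their summands are $\sigma_0^{-O(1)}$. By Chebyshev's inequality, all averages are within $n^{-1/8}$ of their means with probability tending to one. Work on this event. By Assumption 2, $\Omega^*(w)=E(\mathbf V^*\mathbf V^{*\prime}\mid W=w)$ converges uniformly to $\Omega(w)$.

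Apart from a term free of $v$, the mean of the first average is
$$\frac1{|P|}\int_Pf(w)\,E\Big[\int_0^{(v-\theta(w))'\mathbf V^*}\{2G(y\mid w)-1\}\,dy\ \Big|\ W=w\Big]dw.$$
The inner integral, with upper limit $z$, lies between $c\min(z^2,1)$ and $|z|$. For $b\ne0$,
$$\min\{(b'\mathbf V^*)^2,1\}\ge(b'\mathbf V^*/|b|)^2\min(|b|^2,T^{-2}).$$
The mean therefore lies between $c\inf_P\min(|v-\theta|^2,T^{-2})$ and $C\sup_P|v-\theta|$.

The oscillation of $\theta$ on $P$ is $O(\sigma_0^5)$, so some grid point makes the upper bound $O(\sigma_0^5)$. Hence $\|\bar\theta-\theta\|_\infty=O(\sigma_0^{5/2})$. Uniform continuity of $f,g,\Omega$ now gives $\widehat H\to H$ and $\widehat\Sigma\to f\Omega$ uniformly. This proves (5.1).

Let $\varpi$ be a modulus of continuity of $g$ in $y$. Then
$$1-2G(y\mid w)=-2g(0\mid w)y+O\{|y|\varpi(|y|)\}.$$
Apply this with $y=(v-\theta(w))'\mathbf V^*$, for which $|y|\le2/T$. We obtain (5.2) with $L=I-2fg(0\mid\cdot)\widehat H^{-1}\Omega^*$ and $|r|\le C|v-\theta|\varpi(T|v-\theta|)$. The stated bounds follow. ∎

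Until the proof of Theorem 3.1 is complete, we condition on a pilot in this event. We also extend the sample to an infinite sequence. Lemma 5.3 shows that the extension is used with probability tending to zero.

Given the outputs of its subcalls, rounding changes the value of a call by at most $1/n$ in $L^2$, provided the rounding exponent is large enough. This is $o(\delta_k)$ for every $k\le k^*$ and is absorbed in the bounds below.

Put $\mu_l(w)=E\,\mathcal N(w,\vartheta_l(w))$, where $\vartheta_l$ is computed on the level-$l$ box containing $w$.

**Lemma 5.2.** *Suppose $\nu=1$ or Assumption 6 holds. Uniformly over $1\le k\le k^*$ and over level-$k$ weights with a fixed bounding constant,*
$$\operatorname{Var}\{\mathrm{Corr}_k(\Phi,R)\}=o(\sigma_k^2),\qquad
E\,\mathrm{Corr}_k(\Phi,R)=\int\Phi(\theta-\mu_0)\,dw+o(\delta_k). \tag{5.3}$$

*Proof.* We show simultaneously that, for a constant $C_1\ge1$ and every level-$l$ box $Q$,
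$$E\sup_Q|\tilde\vartheta_l-\theta|^2\le C_1^2\sigma_l^2,\qquad\sup_Q|E\tilde\vartheta_l-\theta|\le C_1\delta_l. \tag{5.4}$$
For $l=0$, this follows from (5.1). Assume it for all $l<k$. The $o(1)$ factors below may depend on $C_1$, but not on $k$ or $l$.

The ball used in Field$_l$ contains $\theta(w)$, so projection does not increase the error. Thus $\Delta_l=\sup_Q|\vartheta_l-\theta|$ satisfies $E\Delta_l^2\le C_1^2\sigma_l^2$ and $\Delta_l\le2T^{-2}$.

*Variance.* Condition on the box and the two trial functions in (2.4). By (5.2), the conditional mean of $D_l$ has norm at most $C\epsilon_n(\Delta_l+\Delta_{l-1})$. Given covariates with $|\mathbf V|\le T$, the two signs differ with probability at most $CT(\Delta_l+\Delta_{l-1})$. Since $N|F|=\sigma_l^{-1-\eta}$, the conditional variance is at most $CT(\Delta_l+\Delta_{l-1})\sigma_l^{1+\eta}$. Therefore
$$E|D_l|^2\le C(\epsilon_n^2C_1^2+C_1T\sigma_0^\eta)\sigma_l^2=o(\sigma_l^2).$$
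All copies of the increments are independent, and
$$\sum_{l<k}\frac{\sigma_l^2}{n_{k,l}}\le2\sigma_k^2\sum_{j\ge1}j^{-2}.$$
This proves the variance bound.

*Mean.* The sampling probabilities of the boxes give $ED_l=\int\Phi(\mu_l-\mu_{l-1})$. Summing over $l$ gives $\int\Phi(\mu_{k-1}-\mu_0)$. Since $\delta_{k-1}\le q^{-2}\delta_k$, it suffices to prove
$$\|\mu_l-\theta\|_\infty=o(\delta_l),\qquad l<k. \tag{5.5}$$
For $\nu=1$, this follows directly from (5.2) and $E\Delta_l\le C_1\sigma_l$.

Otherwise, note that projection acts only when $|\tilde\vartheta_l-\theta|>T^{-2}/2$, and it moves $\tilde\vartheta_l$ by at most $|\tilde\vartheta_l-\theta|$. Hence $|E\vartheta_l-E\tilde\vartheta_l|\le2T^2C_1^2\sigma_l^2$. The quadratic bound in Lemma 5.1 gives
$$|\mu_l-\theta|\le\epsilon_nC_1\delta_l+CT^2C_1^2\sigma_l^2.$$
Since $T^2\sigma_l^2\le T^2\sigma_0^{2-\bar\nu}\delta_l=o(\delta_l)$, we obtain (5.5). This proves (5.3) at level $k$.

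*Closing the induction.* The first term of (2.5) has mean $\int\Phi\mu_0$ and variance at most $C\sigma_k^2$. By (5.3), the coefficients in (2.5) estimate $\int\Phi\theta$ with bias $o(\delta_k)$ and variance at most $(C+o(1))\sigma_k^2$.

The vector $\int\Phi\theta$ contains the coefficients of the least squares polynomial approximation to the relevant block on $A$. This approximation has uniform error at most $C\delta_k$, by Taylor's formula and boundedness of $\mathbf p_A$. These last constants do not depend on $C_1$. Choosing first $C_1$ and then $n$ large proves (5.4) at level $k$. ∎

**Lemma 5.3.** *If $C_*$ is sufficiently large, then with probability tending to one the corrections in (2.9) consume at most $n/2$ observations. On the infinite sequence, $\mathsf C_1,\dots,\mathsf C_m$ are independent copies of $\mathsf C$.*

*Proof.* Regard a Fit$_k$ together with its Corr$_k$, or an outermost Corr$_k$, as one level-$k$ call. The order of the batches and their sizes $N$ are deterministic.

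Assign a cost to each batch. Suppose that the batches read directly by any level-$k$ call cost at most $C\sigma_k^{-2}\delta_k^{-\rho}$ in total, where $\rho\ge t_-$. Then the call and all its descendants cost at most twice this amount. Indeed, each increment makes at most four subcalls, so by induction and (2.3) the descendants cost at most
$$\sum_{l<k}4n_{k,l}\,2C\sigma_l^{-2}\delta_l^{-\rho}
\le2C\sigma_k^{-2}\delta_k^{-\rho}\,4\sum_{j\ge1}j^2q^{j\nu\rho}
\le C\sigma_k^{-2}\delta_k^{-\rho}. \tag{5.6}$$

First take the cost to be $N$. In (2.4), $|F|\ge c\delta_k^{t_+}\delta_l^{t_-}$. Also $1-\eta-\nu t_-\ge\eta$. The direct cost of a call is therefore at most
$$C\sigma_k^{-2}\delta_k^{-t_+}\Big(1+\sum_{l\ge1}l^2\sigma_l^\eta\Big)\le C'\sigma_k^{-2}\delta_k^{-t_+}.$$
Thus, for one copy of $\mathsf C$,
$$\sum N\le CC_*^{-2}\sigma^{-2}\delta^{-t_+}. \tag{5.7}$$
The constant depends only on the tuning, and not on $C_*$ or the law of the data. Under Tuning I, (5.7) is at most $n/4$ for large $C_*$. The number of observations consumed is Poisson with mean $\sum N$, which proves the claim.

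Now use Tuning II. For a given batch, let $\pi_*$ be the largest probability with which its set $F$ takes any one value. For the first term of (2.5), take $F=R$.

If the call has a $U$-strip or $\mathcal S$ as its set $R$, then $\pi_*\le|F|/|R|\le C|F|\delta_k^{-\tau}$. Every $X$-cell in the recursion is uniformly distributed at its level: it is either drawn uniformly or is an ancestor of such a cell. Hence $\pi_*=|F|$ for a call on an $X$-strip.

The batches read directly by a level-$k$ call satisfy $\sum N|F|\le C\sigma_k^{-2}$. Applying (5.6) to the cost $N\pi_*$, with $\rho=\tau$, gives
$$\sum N\pi_*\le CC_*^{-2}\sigma^{-2}\delta^{-\tau}. \tag{5.8}$$

At a given batch, the number of other copies that share the set of a given copy is stochastically bounded by a binomial $(m,\pi_*)$ variable. It exceeds $2m\pi_*+3\log n$ with probability at most $n^{-3}$. There are $O(n)$ batches by (5.7), and $m\le n$. With probability tending to one, the total of the batch sizes is therefore at most
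$$\sum N(1+2m\pi_*+3\log n)\le CC_*^{-2}\{\sigma^{-2}\delta^{-t}\log n+\delta^{-2-\tau}\}\le n/4.$$
The sets are chosen independently of the data. Given the sets, the number consumed is again Poisson, and the first claim follows.

Given all the sets, different copies use different batches or disjoint parts of one Poisson process. Their observations are thus independent and have the same laws as in separate runs. The copies also choose their sets independently. This proves the second claim. ∎

*Proof of Theorem 3.1.* Each copy has at most $k^*=O(\log n)$ active calls. An active call stores a bounded number of counters, cell addresses, polynomial coefficients and partial sums, each with $O(\log n)$ bits. The pilot needs $o(\log^2n)$ bits. This proves the memory bound.

On the pilot event, the required inverses exist and all summands are bounded by fixed powers of $n$. By Lemma 5.3, the default output zero has probability tending to zero.

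By Lemma 5.2, the averaged correction has mean $\int\Phi^*(\theta-\mu_0)+o(\delta)$ and variance $o(\sigma^2/m)=o(\delta^2)$. The first term of (2.9) has mean $\int\Phi^*\mu_0$. Using (2.8), we get
$$\widehat{\mathbf a}(u_0)-\int K_h\mathbf a=\frac1{n-n_0}\sum_{i>n_0}(\zeta_i-E\zeta_i)+o_p(\delta), \tag{5.9}$$
where $\zeta_i=\Phi^*(W_i)\widehat H(W_i)^{-1}\mathbf V_i^*\operatorname{sgn}\{Y_i-\bar\theta(W_i)'\mathbf V_i\}$. This step does not require the two terms of (2.9) to be independent.

Let $\zeta_i^0=2\Gamma^{-1}K_h(U_i)g(0\mid W_i)\mathbf Z_i\operatorname{sgn}\varepsilon_i$, which has mean zero. Since $\mathcal IH^{-1}=2g(0\mid\cdot)I$, Lemma 5.1 gives
$$\widehat C(x)\widehat H(x,u)^{-1}=2g(0\mid x,u)\Gamma^{-1}\Pi_1+o(1)$$
uniformly for $|u-u_0|\le h$.

Three other differences contribute to $E|\zeta_i-\zeta_i^0|^2$. Truncation contributes $o(1/h)$ by Assumption 2. Changing the sign contributes $O(T\sigma_0^2/h)$. The second term of $\Phi^*$ contributes $O(1)$. Hence $E|\zeta_i-\zeta_i^0|^2=o(1/h)$.

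The average in (5.9) therefore differs from $n^{-1}\sum_{i\le n}\zeta_i^0$ by $o_p((nh)^{-1/2})$. Both tunings have $(nh)^{-1/2}=O(\delta)$, so (3.1) follows. Exchanging the two blocks proves (3.2), since $(nh_0^d)^{-1/2}=O(\delta)$ under Tuning I. ∎

*Proof of Theorems 3.2 and 3.5.* Assumptions 4 and 5 make the smoothing biases $O(\delta)$. The rates and memory bounds then follow from Theorem 3.1.

Whenever (3.3) is asserted, $\delta\asymp(nh)^{-1/2}$. Continuity gives
$$hE\zeta_i^0\zeta_i^{0\prime}\to\Gamma^{-1}\int K^2.$$
Also $\sqrt{h/n}\,|\zeta_i^0|\le C(nh)^{-1/2}|\mathbf Z_i|1\{|U_i-u_0|\le h\}$, so Assumption 2 implies Lindeberg's condition. This proves (3.3), and the same argument proves (3.4). The covariance between the two normalized sums is $O(\sqrt{hh_0^d})$. The Cramér–Wold device gives the joint statement. ∎

*Proof of Theorem 3.6.* Put
$$r_n=(nB)^{-1/(2+t)},\qquad J=\lfloor r_n^{-1/s}\rfloor,\qquad N=J^d.$$
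Then $N\le n$ and $nB/N\asymp r_n^{-2}$.

**Step 1: a family of random models.** Choose a smooth function $\varphi$, supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\varphi^2(\cdot-k)=1$. Let $\phi(x)$ be the unit vector with coordinates $\varphi(Jx-k)$, $k\in\{0,\dots,J\}^d$. Draw a standard Gaussian vector $\lambda$, and put $\Lambda(x)=\phi(x)'\l{}ambda$, the inner product of $\phi(x)$ and $\lambda$.

Let $b=\log^{-3}n$, $\kappa=1/(1+b^2)$ and $0\le\alpha\le\alpha_1=r_n/\log^2n$. Given $\lambda$, generate i.i.d. observations with $X$ uniform and
$$Z=b\Lambda(X)+\xi,\qquad Y=\alpha\Lambda(X)-\alpha\kappa bZ+\varepsilon. \tag{5.10}$$
Here $\xi\sim N(0,1)$ and $\varepsilon\sim N(0,v)$ are independent of each other and of $X$, and $v=1-\kappa\alpha^2$.

The variable $Z$ is the first regressor. The other regressors are independent standard normal variables with coefficient zero. They and $U$ can be included in the random seeds. We condition on all seeds, so the state updates are deterministic. The bounds below do not depend on the seeds.

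With probability tending to one, $\max_k|\lambda_k|\le\log n$. On that event, the $s$-Hölder norm of $\alpha\Lambda$ is $O(1/\log n)$, $\|b\Lambda\|_\infty=O(\log^{-2}n)$, and
$$|b\Lambda(x)-b\Lambda(x')|\le C(\log n)^{-2}\min(1,n|x-x'|).$$
Considering distances above and below $n^{-2}$ verifies the required modulus of continuity. Thus (5.10) belongs to $\mathcal P_0$ on this event, for large $n$.

**Step 2: reduction to blocks.** Divide the stream into at most $2n/N$ consecutive blocks of length at most $N$. For one block, let $M_{\rm in}$ and $M_{\rm out}$ be its entry and exit states. Its score for $\alpha$, given $\lambda$, is
$$S=\kappa\sum_i\{e_i(\Lambda(X_i)-b\xi_i)-\alpha(e_i^2-1/v)\},\qquad e_i=\varepsilon_i/v. \tag{5.11}$$
Write a bar for conditional expectation given $(\lambda,M_{\rm in},M_{\rm out})$. We shall prove, uniformly in $\alpha$, that
$$E\bar S^2\le CB\log^3n. \tag{5.12}$$

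Let $\chi$ be any function of the final state with values in $[0,1]$. Given $(\lambda,M_{\rm in},M_{\rm out})$, it is independent of the observations in the block. The variables $\bar S$ of successive blocks are martingale differences. Hence (5.12) implies
$$\Big|\frac d{d\alpha}E_\alpha\chi\Big|=\Big|E_\alpha\Big(\chi\sum_{\rm blocks}\bar S\Big)\Big|\le C\Big(\frac{nB\log^3n}N\Big)^{1/2}. \tag{5.13}$$

After integration, the laws of the final state at $\alpha=0$ and $\alpha=\alpha_1$ are within $O((\log n)^{-1/2})$ in total variation. The corresponding coefficients differ by $\alpha_1\kappa b\ge r_n/(2\log^5n)$. The two-point testing inequality and Step 1 then give (3.5). It remains to prove (5.12).

**Step 3: decomposition of the score.** Write $\phi_i=\phi(X_i)$, and let $\mathbf F$ have rows $\phi_i'$ for the indices in the block. Let $N^*$ be the largest number of nonzero entries in a column of $\mathbf F$. Any coordinate of $\phi(X)$ is nonzero with probability at most $2^d/N$. The Cauchy–Schwarz inequality and binomial tail bounds give
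$$\|\mathbf F\|_{\rm op}^2\le N^*,\qquad E\phi_i\phi_i'\preceq\frac{2^d}NI,\qquad E(1+N^*)^3\le C\log^3n. \tag{5.14}$$

Let $\mathsf p$ be the joint density of $\lambda$ and the pairs $(Z_i,Y_i)$ in the block, given their $X_i$. With $z_i=b\xi_i+\alpha e_i$, we have
$$\nabla_\lambda\log\mathsf p=-\lambda+\sum_j\phi_jz_j,\qquad
\partial_{Y_i}\log\mathsf p=-e_i,\qquad
\partial_{Y_i}\nabla_\lambda\log\mathsf p=\alpha\phi_i/v.$$
Since $|\phi_i|=1$, comparison with (5.11) gives the exact identity
$$S/\kappa=\mathcal U+\mathcal D,\qquad
\mathcal U=\sum_{i\ne j}e_iz_j\phi_i'\phi_j,\qquad
\mathcal D=\frac{\sum_i\phi_i'\partial_{Y_i}\nabla_\lambda\mathsf p}{\mathsf p}. \tag{5.15}$$

**Step 4: the pair term.** Consider the terms of $\mathcal U$ with $i<j$, and set
$$\mathbf v_j=E\Big(\sum_{i<j}e_i\phi_i\ \Big|\ \lambda,M_{\rm in},M_{j-1}\Big),$$
where the sum stays within the block. Given $(\lambda,M_{\rm in},M_{j-1})$, the earlier observations are independent of $(O_j,M_{\rm out})$. These terms therefore have the same barred expectation as $\sum_jz_j\phi_j'\mathbf v_j$.

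This last sum is a martingale. By (5.14), its second moment is at most $CN^{-1}\sum_jE|\mathbf v_j|^2$.

Given $\lambda$, $M_{\rm in}$ and the $X_i$ of the block, $\sum_{i<j}e_i\phi_i$ is centered Gaussian with covariance at most $2N^*I$. Jensen's inequality and (A.1) in the Appendix give $E|\mathbf v_j|^2\le CB\,EN^*$. The terms with $i>j$ are treated by exchanging $e$ and $z$. Thus
$$E\bar{\mathcal U}^2\le CB\log n. \tag{5.16}$$

**Step 5: the derivative term.** Condition on the $X_i$ of the block. Up to a constant, $-2\log\mathsf p$ is
$$|\lambda|^2+\sum_i(Z_i-b\phi_i'\lambda)^2+v^{-1}\sum_i(Y_i-\alpha\phi_i'\lambda+\alpha\kappa bZ_i)^2.$$
This quadratic form has operator norm at most $C(1+N^*)$. The covariance matrix of $\mathsf p$ is therefore at least $2\varsigma^2I$, where $\varsigma^{-2}=2C(1+N^*)$. We may represent
$$\big(\lambda,(Z_i),(Y_i)\big)=\Xi_0+\varsigma(\Xi_1,0,\Xi_2),$$
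where the three Gaussian vectors are independent and $\Xi_1,\Xi_2$ are standard. Generate the observations before the block independently given $\lambda$. Differentiating the Gaussian convolution gives
$$\mathcal D=E\{\varsigma^{-2}\Xi_2'\mathbf F\Xi_1\mid\lambda,\text{ block observations},M_{\rm in}\}. \tag{5.17}$$

Now fix $\Xi_0$ as well. Then $\Xi_2$ is independent of $(\Xi_1,M_{\rm in})$, and $M_{\rm out}$ is a function of $(M_{\rm in},\Xi_2)$.

For each possible entry state $\iota$, let $\mathbf u_\iota$ be the conditional mean of $\Xi_2$ given the exit state produced from $\iota$. Put $\Sigma_\iota=E\mathbf u_\iota\mathbf u_\iota'$. By Jensen's inequality and (A.1),
$$0\preceq\Sigma_\iota\preceq I,\qquad\operatorname{tr}\Sigma_\iota\le2B.$$
Applying (A.2) to the matrices $\mathbf F'\Sigma_\iota\mathbf F/N^*$ yields
$$E\big[\{E(\Xi_2'\mathbf F\Xi_1\mid\Xi_1,M_{\rm in},M_{\rm out})\}^2\big]
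=E\,\Xi_1'\mathbf F'\Sigma_{M_{\rm in}}\mathbf F\Xi_1\le8BN^*.$$

The variables conditioned on here determine $(\lambda,M_{\rm in},M_{\rm out})$. By (5.17), Jensen's inequality and (5.14),
$$E\bar{\mathcal D}^2\le8B\,E(\varsigma^{-4}N^*)\le CB\log^3n.$$
Together with (5.16), this proves (5.12) and hence (3.5).

Finally, (3.6) follows by rearranging (3.5) when $B\le n^{2/t}$. It is automatic when $B>n^{2/t}$, because $\gamma(2+t)-1\le2/t$. ∎

## Appendix

### Two Gaussian Inequalities

Let $\Xi$ be centered Gaussian with covariance at most $vI$, and let $M$ take at most $2^B$ values. Then
$$E|E(\Xi\mid M)|^2\le2vB. \tag{A.1}$$
For an event $A$ and a vector $y$, Jensen's inequality gives $\exp\{y'E(\Xi\mid A)\}\le e^{v|y|^2/2}/\Pr(A)$. Optimizing in $y$ gives $|E(\Xi\mid A)|^2\le2v\log\{1/\Pr(A)\}$. Averaging over the values of $M$ proves (A.1).

Let $\Xi$ be standard Gaussian, and consider at most $2^B$ matrices with $0\preceq Q_\iota\preceq I$ and $\operatorname{tr}Q_\iota\le2B$. Then
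$$E\max_\iota\Xi'Q_\iota\Xi\le8B. \tag{A.2}$$
Indeed, $E\exp(\Xi'Q_\iota\Xi/4)=\det(I-Q_\iota/2)^{-1/2}\le e^B$. By Jensen's inequality, the left side of (A.2) is at most $4\log(2^Be^B)$.
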